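# MEMORISATION AND THE RECOVERY OF LATENT STRUCTURE IN LINEAR AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When does a model trained on one long text pick up the structure behind the text rather than its accidents? For a Markov chain fitted to a language with two word classes, a recent heuristic calculation predicts a sharp "BBP" transition. We prove a general law of which this is one instance. It covers every irreducible finite-state hidden Markov source, with arbitrary emissions, and every norm-bounded learner that predicts from the current token and is linear in its targets. Examples are transition counts, least squares on arbitrary features, and kernel regression. Outside a disc of explicit radius $\rho$, each eigenvalue of the learned transition operator is either a mode of the source, filtered through the learner, or comes from one of boundedly many short loops in the training text. We compute the eigenvector overlaps, and show that a non-degenerate mode survives in long-range forecasts exactly when its modulus exceeds $\rho$. For least squares, the radius is set by memorisation. With $d$ features and $n$ tokens, $\rho^2=d/n$ whenever the hidden states are memorised equally. For the Markov chain, $\rho^2$ is the probability per token of reciting the training text. The main new tool is an inequality that compares a single trajectory with independent shuffles.

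## 1 INTRODUCTION

How are memorising a training set and learning its latent structure related? Kadkhodaie et al. (2024) found that diffusion models trained on disjoint data first copy their training images and then, with more data, converge to one another. Maillard & Goldt (2026) showed in linear models that recovering the leading latent variables is a separate event from convergence.

Anonymous (2026) brought these questions to text. They measure memorisation and convergence by survival probabilities, and observe that independently trained transformers share a predictive subspace long before they converge. As a solvable example, they fit a transition matrix to $n=\alpha V$ steps of a *spiked Markov chain* on $V$ tokens. Their Claim 4.1 predicts that a mode of strength $\beta$ leaves the noise when $\beta^2>(1-e^{-\alpha})/\alpha$, as in the transition of Baik, Ben Arous & Péché (2005), and gives its eigenvector overlap. They leave open a proof, an analysis of memorisation in this model, and the treatment of richer sources.

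Their derivation replaces the trajectory by independent rows, and the rows by Gaussian vectors. Neither step is innocent. Each token is at once a target and an input, and the eigenvalues of a non-normal matrix can move far under a small perturbation. The calculation also leaves unclear what the threshold means, and what would replace it for another learner.

Here we work with the trajectory itself, for a general source and a general linear learner. We obtain three results:

- **A description of all outliers.** The learner enters the signal and the noise radius only through two small matrices. Outside the noise disc, the spectrum consists of filtered modes of the source and of roots of loops, see section 3.1.
- **An exact threshold for recovery.** We compute the overlaps of forecasts and of outlier eigenvectors, and show that loops away from the signal carry no information on the hidden states, see section 3.2.
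- **The threshold is a memorisation rate** for least squares and for Markov chains. We prove the outlier and overlap predictions for the spiked chain, find outliers that its Gaussian surrogate lacks, and show that memorisation shifts the outlier for non-Markovian grammars, see section 4.

We do not describe the spectrum inside the noise disc. The parts of Claim 4.1 about the bulk density and about individual bulk eigenvectors are therefore not proved here.

### Further related work

**Outliers of non-Hermitian matrices** Outliers are understood for independent entries (Tao, 2013), including sparse ones (Bordenave et al., 2023; Coste & Stephan, 2021), and for rotationally invariant noise (Benaych-Georges & Rochet, 2016; Bousseyroux & Potters, 2026). Closest to our noise model, Bordenave et al. (2020) multiply a sparse bistochastic matrix by a uniform permutation. They bound the second eigenvalue in terms of the normalised Frobenius norm and the large entries. We need neither sparsity nor positivity, and our permutation is constrained by the source to form one trajectory.

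**Learning from a trajectory** Work on block Markov chains treats clustering (Sanders et al., 2020) and singular values (Sanders & Van Werde, 2022). Kachaiev et al. (2026) give learning guarantees for least squares. We know of no earlier distribution-free result on eigenvalue outliers when the trajectory length is proportional to the dimension.

**Methods** We follow the strategy of Bordenave et al. (2022): show that the reversed characteristic polynomial is tight, then identify it through traces. Coste (2023) and Coste et al. (2022) developed it for sparse matrices, where short cycles appear. The latter point out that their argument depends on exchangeable rows. Lemma A.3 overcomes the failure of this property for trajectories. Its use of the Markov brothers' inequality is in the spirit of Chen et al. (2024), who apply that inequality in a different variable. The rearrangement symmetry of Markov paths is classical (Whittle, 1955; Diaconis & Freedman, 1980), and our graph expansions resemble those of Au et al. (2021).

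## 2 LINEAR LEARNERS AND HIDDEN MARKOV TEACHERS

**The teacher** Let $(h_t)$ be a Markov chain on $[K]$ with a fixed irreducible transition matrix $T$ and stationary law $\pi$. Given the hidden path, the tokens are independent, with $x_t\sim\nu_{h_t}$. The token space and the laws $\nu_a$ are arbitrary and may depend on $n$. The training text is $x_0,\dots,x_n$, and all limits are as $n\to\infty$.

**The learner** A *linear learner* predicts any function $f$ of the next token by
$$(\hat Pf)(x)=\sum_{s=0}^{n-1}w_s(x)\,f(x_{s+1}).\tag{1}$$
The real weights $w_s(x)$ depend on the inputs $x_0,\dots,x_{n-1}$, and permuting the inputs permutes the weights. The empirical transition matrix has $w_s(x)=\mathbb 1\{x_s=x\}/m(x)$, where $m(x)$ counts the inputs equal to $x$ and $0/0=0$. Least squares on any feature map, for instance a frozen network, is also of this form. So are kernel ridge regression and extended dynamic mode decomposition (Williams et al., 2015).

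We write $H_{ts}=w_s(x_t)$, $0\le t,s<n$, for the hat matrix.

**Assumption 2.1.** The $(n+1)\times n$ matrix $(w_s(x_t))$ has operator norm $O_{\mathbb P}(1)$. For deterministic $K\times K$ matrices $G$ and $\Xi$,
$$\frac1{n\pi_a}\sum_{t:h_t=a}\ \sum_{s:h_s=c}H_{ts}\xrightarrow{\mathbb P}G_{ac},\qquad \frac1{n\pi_a}\sum_{t:h_t=a}\ \sum_{s:h_s=c}H_{ts}^2\xrightarrow{\mathbb P}\Xi_{ac}.$$

We assume this throughout. The norm bound already makes both averages bounded, and no independence or delocalisation of the features is required. We define the **signal matrix**, the **noise matrix** and the **noise radius** by
$$A=GT,\qquad\Gamma=\Xi T,\qquad\rho^2=\text{spectral radius of }\Gamma.\tag{2}$$

**Memorisation** The leverage $H_{tt}$ is the weight that the model, prompted with $x_t$, gives to the continuation seen at that very position. It measures memorisation as self-influence, in the spirit of Feldman (2020).

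For least squares, $H$ is an orthogonal projection, so $\sum_sH_{ts}^2=H_{tt}$. The row sums of $\Gamma$ are then the mean leverages in the hidden states, and $\rho^2$ lies between the smallest and the largest of them. For ridge regression, $0\preceq H\preceq I$ and the upper bound still holds.

## 3 A BBP TRANSITION FOR EVERY LINEAR LEARNER

### 3.1 The outliers

The operator $\hat P$ evaluates $f$ at the targets and then applies the weights. Composing these two maps in the other order gives the $n\times n$ matrix
$$M_{ts}=w_s(x_{t+1}),\qquad 0\le t,s<n.$$
Hence $\hat P$ and $M$ have the same nonzero eigenvalues, with multiplicities. An eigenvector $y$ of $M$ gives the eigenfunction $\sum_sw_s(\cdot)y_s$.

A **loop** $c$ of length $\ell$ is a sequence of distinct positions $t_1,\dots,t_\ell$, taken up to rotation. Its weight is $\omega_c=M_{t_1t_2}\cdots M_{t_\ell t_1}$, and its **roots** are the $\ell$ solutions of $z^\ell=\omega_c$. For the empirical transition matrix, loops of nonzero weight are closed chains of training bigrams.

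**Theorem 3.1 (Outliers).** *Let $\Sigma$ be the multiset consisting of the eigenvalues of $A$ and the roots of all loops. Fix $r>\rho$ and $\varepsilon>0$.*

*(i) With probability tending to one, the spectrum of $M$ and $\Sigma$ admit a partial matching that covers all points of modulus at least $r$ on both sides and moves no point by more than $\varepsilon$.*

*(ii) The number of these points is $O_{\mathbb P}(1)$. So is the greatest length of a loop with roots of modulus at least $r$.*

*(iii) If $\max_{s\ne t}|w_s(x_t)|\to0$ in probability, then with probability tending to one there is no such loop.*

The eigenvalues of $A$ are deterministic, so independently trained models share the corresponding outliers. The loops depend on the particular text.

### 3.2 Forecasts and eigenvectors

Give position $t$ the **label** $g_t=h_{t+1}$, and let $\mathbf 1_a$ be the indicator vector of label $a$. On $\mathbb C^n$ we use $\langle u,y\rangle=n^{-1}\sum_t\bar u_ty_t$ and the associated norm. Let $\operatorname{mean}(y)$ and $\operatorname{var}(y)$ be the $K$-vectors of means and variances of $y$ within each label. Put $\operatorname{tr}_aB=n^{-1}\sum_{t:g_t=a}B_{tt}$.

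A vector $u$ or matrix $B$ indexed by positions is *admissible* if it has norm $O_{\mathbb P}(1)$ and is a permutation-equivariant function of the triples $(h_t,x_t,h_{t+1})_{t<n}$. Admissible objects let us compute overlaps on test tokens as well as on the training text.

**Theorem 3.2 (Recovery).** *Suppose that the entries of $M\mathbf 1_a$ and $M^\top\mathbf 1_a$ have empirical fourth moments $O_{\mathbb P}(1)$ for every $a$. For (i) and (ii), let $A\varphi=\mu\varphi$ with $\mu\neq0$ and $\varphi\ne0$, put $b_t=\varphi_{g_t}$, and suppose that $\operatorname{var}(Mb)\to\kappa$ in probability.*

*(i) For fixed $k$, the rescaled forecast $y=\mu^{-k}M^kb$ satisfies, for all admissible $u$ and $B$,*
$$\langle u,y\rangle=\langle u,b\rangle+o_{\mathbb P}(1),\qquad\langle y,By\rangle=\langle b,Bb\rangle+\sum_a\sigma_a\operatorname{tr}_aB+o_{\mathbb P}(1),\tag{3}$$
*where $\sigma=\sum_{j=1}^k|\mu|^{-2j}\,\Gamma^{j-1}\kappa$.*

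*(ii) Let $\mu$ be a simple eigenvalue of $A$ with $|\mu|>\rho$, and fix $\delta>0$. Consider the event that no loop has a root within $\delta$ of $\mu$. On this event, up to a set of vanishing probability, the eigenvalue of $M$ closest to $\mu$ is simple. It has an eigenvector satisfying (3) with*
$$\sigma=(|\mu|^2-\Gamma)^{-1}\kappa.$$

*(iii) Fix $r>\rho$. Uniformly over eigenpairs $My=zy$ with $|z|\ge r$ and $\|y\|=1$, we have $(z-A)\operatorname{mean}(y)\to0$ in probability.*

If $\Gamma$ is irreducible and $\kappa\ne0$, the Perron–Frobenius theorem shows that the noise $\sigma$ in (i) stays bounded as $k\to\infty$ **if and only if $|\mu|>\rho$**. Above the threshold, forecasts remain correlated with the mode at every horizon. At or below it, the correlation tends to zero. Part (iii) says that an outlier away from the spectrum of $A$ has an eigenvector uncorrelated with the hidden states.

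**Method: from one trajectory to shuffled rows** Rearranging the text shuffles the rows of $M$ within labels. The shuffle must, however, leave a single path rather than several cycles, and this event has probability of order $1/n$. We show that conditioning on it increases the mean of a nonnegative polynomial of degree $m$ by a factor of only $O(m^2)$. For unconstrained shuffles, Schur orthogonality bounds every coefficient of $\det(I-zM)$ at the rate $\rho$. The proofs are in sections A to C.

## 4 MEMORISATION AND SUBSPACE RECOVERY

We now specialise the two theorems. The computations are in section D.

### 4.1 Least squares on arbitrary features

**Corollary 4.1.** *Consider least squares with a feature matrix of rank $d$. If the mean leverage tends to the same value $\lambda$ in every hidden state, then*
$$\rho^2=\lambda=\lim d/n.$$
*If the features also span the indicators of the hidden states on the training inputs, then $A=T$. Apart from loops, the outliers are then exactly the eigenvalues $\mu$ of the teacher with $|\mu|^2>\lambda$.*

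For independent tokens we have $K=1$, so the balance condition is automatic. The radius $\sqrt{d/n}$ then holds whatever the data distribution and the features.

### 4.2 A Markov chain fitted to a hidden grammar

Split a vocabulary of $V$ tokens into two equal groups with signs $u_x=\pm1$. Each hidden state $a$ has a sign $u(a)$ and emits a uniform token of that sign, and $\sum_a\pi_au(a)=0$. The signs thus follow an arbitrary balanced finite-state grammar, with stationary correlations $c(t)=\mathbb E_\pi[u(h_0)u(h_t)]$. We fit the empirical transition matrix with $n/V\to\alpha\in(0,\infty)$, and set
$$\lambda=(1-e^{-\alpha})/\alpha.$$
Let $S_{\rm mem}(k)$ be the probability that the fitted chain, started at a random training position, recites the next $k$ tokens of the text.

**Corollary 4.2.** *We have $\rho^2=\lambda$ and $S_{\rm mem}(k)\to\rho^{2k}$ for each $k$. The eigenvalues of $A$ outside the noise disc are $1$ and the solutions with $|\mu|>\sqrt\lambda$ of*
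$$(1-\lambda)\sum_{t\ge1}\lambda^{t-1}c(t)\,\mu^{-t}=1.\tag{4}$$

**Discussion** The memorisation curve and the recovery threshold are governed by the same number. Moreover, although the model is fitted to bigrams, its outlier depends on correlations at every lag. It copies the text with probability $\lambda$ at each step, and thereby inherits them.

For example, take signs from a symmetric two-state chain with correlation $\theta$, and flip each independently, so that $c(t)=\gamma\theta^t$ with $0<\gamma<1$. The solution of (4) is $\mu=\theta(\gamma+\lambda(1-\gamma))$, which is an outlier for large $\alpha$. The true bigram matrix has the eigenvalue $\gamma\theta$ instead. Independently trained models thus converge to each other on a value that memorisation has biased.

### 4.3 The spiked Markov chain

The teacher $P^\star_{xy}=(1-\beta u_xu_y)/V$ of Anonymous (2026) is the case $K=2$, $c(t)=(-\beta)^t$. Here (4) gives $\mu=-\beta$ for every $\lambda$. Take $0<\beta<1$, and put $\eta=\mathbb E[1/m\mid m\ge1]$ for $m\sim\operatorname{Pois}(\alpha)$.

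**Corollary 4.3.**

*(i) Suppose that $\beta^2>\lambda$ and that $\beta^{-\ell}$ is not an integer for any integer $\ell\ge1$. With probability tending to one, $\hat P$ has a simple eigenvalue $-\beta+o_{\mathbb P}(1)$. Its right eigenvector $f\in\mathbb R^V$ satisfies*
$$\cos^2(f,u)\xrightarrow{\mathbb P}Q:=\frac{(1-e^{-\alpha})(\beta^2-\lambda)}{\beta^2-\lambda+(1-\beta^2)\eta}.\tag{5}$$
*For two independent texts, $|\cos(f^{(1)},f^{(2)})|\to Q$ in probability.*

*(ii) For every $\beta$, as $n\to\infty$ and then $k\to\infty$, $\cos^2(\hat P^ku,u)$ tends to $Q$ if $\beta^2>\lambda$ and to $0$ otherwise.*

*(iii) If $\alpha\ge4$, then with probability bounded away from zero $\hat P$ has a further eigenvalue $\frac12+o(1)$, which lies outside the noise disc.*

Equation (5) is the predicted overlap, with $\lambda$ equal to the $\rho_\alpha^2$ of section E of Anonymous (2026). The countably many values of $\beta$ excluded in (i) are those where a loop might collide with the signal. Part (iii) shows that the chain and its Gaussian surrogate do not have the same outliers.

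## 5 CONCLUDING PERSPECTIVES

For a linear learner on hidden Markov text, recovery is a competition between $GT$, which carries the signal, and $\Xi T$, which carries the noise. For least squares, the row sums of the second are memorisation scores that can be read off the hat matrix.

The threshold concerns the learned operator. It is not a lower bound for every possible use of the data. We also do not claim that the bulk eigenvalues always reach the circle of radius $\rho$. The most interesting extensions are to features of overlapping contexts and to features trained on the targets. Both weaken the rearrangement symmetry used here, and both are needed to reach transformers.

## A FROM A TRAJECTORY TO SHUFFLED ROWS

Let $n_a$ be the number of positions with label $a$. For an $n\times n$ matrix $X$, define its block average by
$$[X]_{ab}=\frac1{n_a}\sum_{t:g_t=a}\ \sum_{s:g_s=b}X_{ts}.$$
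We write $\circ$ for the entrywise product and $\Pi$ for the orthogonal projection onto the span of the $\mathbf 1_a$. Let $Z$ be the cyclic shift, with $Z_{t,\,t+1\bmod n}=1$. By the ergodic theorem, $n_a/n\to\pi_a$ and $[Z]\to T$ in probability.

### A.1 Rearranging the text

**Lemma A.1.** *In probability, $[M]\to A$ and $[M\circ M]\to\Gamma$.*

*Proof.* Put $c_s=n_a^{-1}\sum_{t:h_t=a}H_{ts}$. The matrices $M$ and $H$ share all but one row, so
$$[M]_{ab}=\sum_sc_s\mathbb 1\{g_s=b\}+o_{\mathbb P}(1).$$
The norm bound gives $\sum_sc_s^2=O_{\mathbb P}(1/n)$.

Condition on the hidden path and on the multiset of inputs emitted by each state. The tokens, and with them the numbers $c_s$, are then uniformly permuted within each state. The sum therefore has conditional mean $(GT)_{ab}+o_{\mathbb P}(1)$ and conditional variance $O(\sum_sc_s^2)$. The same argument applies with $H_{ts}^2$, for which $c_s\le\|H\|^2/n_a$. ∎

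Let $\tau$ be a label-preserving permutation of the positions, and let $U_{ts}=\mathbb 1\{s=\tau(t)\}$. Write $\mathbb E_0$ for the average over uniform $\tau$. Write $\mathbb E_1$ for this average conditioned on the event $\mathcal C$ that $t\mapsto\tau(t)+1\bmod n$ is a single cycle. The matrix of that map is $UZ$.

**Lemma A.2.** *Let $X$ be the matrix $M$ of a text drawn from the teacher, and draw $\tau$ uniformly from $\mathcal C$. Up to renaming positions, $UX$ is the matrix $M$ of a text with the same law. The renaming preserves labels and admissible objects.*

*Proof.* Reorder the triples $(h_t,x_t,h_{t+1})$ by starting with triple $0$ and letting triple $\tau(t)+1$ follow triple $t$. Keep $(h_n,x_n)$ at the end. The elements of $\mathcal C$ correspond exactly to the orderings that start with triple $0$ and in which consecutive hidden states fit together.

Such a reordering preserves the transition counts, the emissions and the endpoints. It therefore preserves the joint density of states and tokens with respect to a product measure. Inverses and compositions of valid reorderings are valid, so two related texts have equally many of them. A uniform choice is thus reversible for the law of the text.

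After reordering, the input $x_t$ has target $x_{\tau(t)+1}$ and label $g_t$. By equivariance, the new matrix has entries $w_s(x_{\tau(t)+1})=(UX)_{ts}$. ∎

We condition on the original text from now on. It suffices to prove the theorems for $M=UX$ under $\mathbb E_1$, along an arbitrary deterministic sequence satisfying
$$\|X\|\le C,\quad n_a/n\to\pi_a,\quad[Z]\to T,\quad[X]\to A,\quad[X\circ X]\to\Gamma.$$
Admissible objects are now deterministic and bounded. The fourth moments and the variances $\operatorname{var}(Mb)$ in theorem 3.2 do not depend on $U$.

### A.2 The cost of being a single cycle

**Lemma A.3 (Comparison).** *There is a constant $C_T$ such that, for large $n$, the following holds for every $m$. If $f$ is a polynomial of degree at most $m$ in the entries of $U$ and is nonnegative for every $\tau$, then*
$$\mathbb E_1f\le C_T\,(m+K)^2\,\mathbb E_0f.$$

*Proof.* Define $p(s)=\mathbb E_0[f\det(I-sUZ)]$. The determinant equals $\prod(1-s^\ell)$, the product running over the cycle lengths $\ell$ of $UZ$. It lies in $[0,1]$ for $s\in[0,1]$. Its derivative at $s=1$ is $-n$ on $\mathcal C$ and zero otherwise. Hence
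$$0\le p\le\mathbb E_0f\ \text{ on }[0,1],\qquad-p'(1)=n\,\mathbb P_0(\mathcal C)\,\mathbb E_1f.\tag{A.1}$$

We claim that $\deg p\le m+K$. Expand the determinant in principal minors of $UZ$, and expand $f$ in monomials. A monomial prescribes $\tau$ at no more than $m$ positions. A minor of size greater than $m+K$ thus contains two unprescribed rows $t,t'$ with the same label. Exchanging $\tau(t)$ and $\tau(t')$ preserves the measure and the monomial, but changes the sign of the minor. That term has mean zero, which proves the claim.

By the Markov brothers' inequality, a polynomial of degree $D$ mapping $[0,1]$ into $[0,L]$ has derivative at most $D^2L$ in modulus there. Thus
$$n\,\mathbb P_0(\mathcal C)\,\mathbb E_1f\le(m+K)^2\,\mathbb E_0f.$$

It remains to bound $n\mathbb P_0(\mathcal C)$ from below. Take $f=1$. A minor with a repeated label has mean zero, and the same minor of $\Pi Z$ vanishes. Rows with different labels are independent, and $\mathbb E_0U=\Pi$. Therefore
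$$p(s)=\det(I-s\Pi Z)=\det(I_K-s[Z]).$$
Together with (A.1), this is a form of the classical BEST count of Eulerian circuits. It shows that $n\mathbb P_0(\mathcal C)\to\prod(1-\zeta)$, where $\zeta$ runs over the eigenvalues of $T$ other than its simple eigenvalue $1$. This limit is nonzero. ∎

## B MOMENT ESTIMATES

For $r_0>\rho$, the vector $v=(r_0^2-\Gamma)^{-1}\mathbf 1$ is positive and $\Gamma v=r_0^2v-\mathbf 1$. So, for large $n$,
$$[X\circ\bar X]\,v\le r_0^2\,v\quad\text{entrywise}.\tag{B.1}$$
We use Maclaurin's inequality in the following form: the mean product of $j$ nonnegative numbers, drawn without replacement from a list, is at most the $j$th power of the list's average.

### B.1 The characteristic polynomial

Let $b$ be a bounded vector that is constant on labels. Write
$$F(z)=\det(I-zM)=\sum_kF_kz^k,\qquad Y(z)=\operatorname{adj}(I-zM)\,b=\sum_kY_kz^k.$$

**Lemma B.1.** *For every $r>\rho$ there is $C$ such that, for large $n$ and all $k$,*
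$$\mathbb E_1|F_k|^2+\mathbb E_1\|Y_k\|^2\le Cr^{2k}.$$

*Proof.* Both integrands are nonnegative polynomials of degree at most $2k$. Since $r>\rho$ is arbitrary, factors polynomial in $k$ are harmless. By lemma A.3 we may therefore work under $\mathbb E_0$. Fix $\rho<r_0<r_1<r$. We first bound $F_k$ for any complex $X$ that satisfies (B.1) and $\|X\Pi\|\le C$.

Let $E_0$ be the range of $\Pi$, and let $E_a$ be the space of zero-sum vectors supported on label $a$. In a real orthonormal basis adapted to $E_0\oplus\dots\oplus E_K$, we have $U=I_K\oplus U_1\oplus\dots\oplus U_K$. The $U_a$ are the standard representations of independent uniform permutations. By Cauchy–Binet, in this basis,
$$(-1)^kF_k=\sum_{|I|=|J|=k}\det U_{J,I}\,\det X_{I,J}.$$
Split $I$ and $J$ into their parts $I_a,J_a$ in each block. Only *matched* pairs contribute, meaning those with $I_0=J_0$ and $|I_a|=|J_a|$ for all $a$.

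The minors of $U_a$ are the matrix entries of its exterior powers. These powers are the irreducible representations indexed by hooks, and so are pairwise inequivalent (Fulton & Harris, 1991, Proposition 3.12 and Exercise 4.6). For fixed $I_0$, Schur orthogonality therefore makes the variables $\det U_{J,I}$ orthogonal, with mean square $\prod_a\binom{n_a-1}{|I_a|}^{-1}$. Applying Cauchy–Schwarz to the sum over $I_0$ gives
$$\mathbb E_0|F_k|^2\le2^K\sum_{I,J\text{ matched}}\frac{|\det X_{I,J}|^2}{\prod_{a=1}^K\binom{n_a-1}{|I_a|}}.\tag{B.2}$$

Let $D$ act as $\sqrt{v_a}$ on $E_a$ and as $\sqrt{\varepsilon n}$ on $E_0$, and put $\tilde X=D^{-1}XD$. Matched minors of $X$ and $\tilde X$ are equal. Let $q_i$ be the squared Euclidean norm of row $i$ of $\tilde X$. Cauchy–Binet and Hadamard's inequality give
$$\sum_J|\det\tilde X_{I,J}|^2=\det(\tilde X\tilde X^*)_{I,I}\le\prod_{i\in I}q_i.$$

We have $\|X\Pi\|_F^2=O(1)$ and $\|X\|_F^2=O(n)$. Hence $q_i\le C_\varepsilon$ for rows in $E_0$, while (B.1) gives
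$$\sum_{i\in E_a}q_i\le n_ar_0^2+C\varepsilon n\qquad(a\ge1).$$
For small $\varepsilon$ and large $n$, the average of $q_i$ over each $E_a$ is at most $r_1^2$. Apply Maclaurin's inequality in (B.2) for each choice of $I_0$ and of the sizes $|I_a|$. This gives $\mathbb E_0|F_k|^2\le C(k+1)^Kr_1^{2k}$.

To bound $Y_k$, fix a position $t$ with coordinate vector $e_t$, and put $X'=X+\varepsilon'be_t^\top$. Then $\|X'\Pi\|$ is bounded. By Minkowski's inequality, $X'$ satisfies (B.1) with $r_0+O(\varepsilon')$ in place of $r_0$, uniformly in $t$. Since $Ub=b$,
$$\det(I-zUX')=F(z)-\varepsilon'z\,Y(z)_t.$$
Take $\varepsilon'$ small and fixed, apply the bound to both determinants, and average over $t$. ∎

### B.2 Graph sums

Attach an $n\times n$ matrix to each edge of a finite directed multigraph. Its *graph sum* is the sum, over all assignments of indices to vertices, of the product of the corresponding entries.

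Theorem 6 of Mingo & Speicher (2012) bounds the sum of a connected graph by $n^{\mathfrak r}$ times the product of the operator norms. Here $\mathfrak r=1$ if there is no cutting edge. Otherwise $\mathfrak r$ is half the number of leaves in the tree of two-edge-connected components. In particular, $\mathfrak r=1$ for one or two vertices, and $\mathfrak r\le(k-1)/2$ for $k\ge3$ vertices.

Consider a sum over indices $(i_p,j_p)_{p\le m}$ of $\prod_pU_{i_pj_p}$ times entries of matrices of bounded norm. The mean $\mathbb E_0\prod_pU_{i_pj_p}$ vanishes unless $i$ and $j$ induce the same partition $\vartheta$ of $[m]$ and $g_{i_p}=g_{j_p}$ for all $p$. In that case it equals $(1+O(1/n))\prod_an_a^{-k_a}$, where $k_a$ counts the blocks with label $a$, and it depends only on these counts.

Fix $\vartheta$ and the labels, imposing the labels by diagonal $0/1$ matrices. Möbius inversion removes the requirement that different blocks take different values. It leaves boundedly many graph sums, indexed by two coarsenings $\vartheta',\vartheta''$ of $\vartheta$. Each graph has an *$i$-vertex* for every block of $\vartheta'$ and a *$j$-vertex* for every block of $\vartheta''$. The term $\vartheta'=\vartheta''=\vartheta$ has Möbius coefficient one.

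Suppose such a graph has $c_1$ components with one vertex and $c_3$ components with at least three. By the bound above, its contribution to the mean is
$$O\big(n^{(c_1-c_3-\Delta)/2}\big),\qquad\Delta=2|\vartheta|-|\vartheta'|-|\vartheta''|\ge0.\tag{B.3}$$

### B.3 Loops

Let $p_{\ell,j}=\sum_c\omega_c^j$, the sum running over loops of length $\ell$. Put $\xi_\ell=p_{\ell,1}-\operatorname{tr}(A^\ell)/\ell$.

**Lemma B.2.** *For every $r>\rho$ there is $C$ such that:*

*(a) $\mathbb E_1p_{\ell,2}\le Cr^{2\ell}$ for large $n$ and all $\ell$;*

*(b) $\limsup_n\mathbb E_1\xi_\ell^2\le Cr^{2\ell}$ for each $\ell$;*

*(c) $\operatorname{tr}M^k-\sum_{\ell j=k}\ell\,p_{\ell,j}\to0$ in probability for each $k$.*

*Proof.* By lemma A.3 it is enough to prove these under $\mathbb E_0$, with (c) in mean square.

(a) Fix $r_0\in(\rho,r)$ and put $R_{ja}=\sum_{s:g_s=a}X_{js}^2$. For distinct positions $t_1,\dots,t_\ell$ with labels $a_1,\dots,a_\ell$, the indices $j_p=\tau(t_p)$ are drawn without replacement from these labels. Realise them by ordering each label class at random and taking for $j_p$ the first unused element of class $a_p$. Dropping distinctness in the sum over the $t_p$, and setting $a_{\ell+1}=a_1$, we obtain
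$$\ell\,\mathbb E_0p_{\ell,2}\le\mathbb E\sum_{a_1,\dots,a_\ell}\ \prod_pR_{j_pa_{p+1}}.$$

Write $R_{ja}v_a/v_{g_j}=q_jP_{ja}$, where $P_{j\cdot}$ is a probability vector. The factors $v$ cancel around the loop. For fixed orderings, $\prod_pq_{j_p}$ depends only on how often each label occurs, and there are at most $(\ell+1)^K$ such count vectors. Also
$$\sum_{a_1,\dots,a_\ell}\ \prod_pP_{j_pa_{p+1}}\le K,$$
as one sees by bounding the last factor by one and summing out $a_\ell,\dots,a_2$ in turn. By (B.1), $q$ has average at most $r_0^2$ on each class. Maclaurin's inequality now gives $\mathbb E_0p_{\ell,2}\le K(\ell+1)^Kr_0^{2\ell}$.

(b) and (c). Let $\mathcal D$ be a directed multigraph in which each vertex has an incoming and an outgoing edge. Put
$$\Phi_{\mathcal D}=\sum_{i\text{ injective}}\ \prod_{p\to q}M_{i_pi_q}=\sum_{i\text{ injective}}\ \sum_j\prod_pU_{i_pj_p}\prod_{p\to q}X_{j_pi_q}.$$
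In (B.3), $\vartheta$ is discrete and $c_1=0$. Call $\mathcal D$ *branching* if some vertex has two different successors. Every term then has $c_3\ge1$ or $\Delta\ge1$, so $\mathbb E_0\Phi_{\mathcal D}\to0$. The square $\Phi_{\mathcal D}^2$ is a sum over ways of gluing two copies of $\mathcal D$, each of which is again branching. Hence $\mathbb E_0\Phi_{\mathcal D}^2\to0$. A closed walk that does not branch runs repeatedly around one loop, which proves (c).

If $\mathcal D$ is a disjoint union of simple cycles of lengths $\ell_i$, the terms with $\Delta=0$ give $\mathbb E_0\Phi_{\mathcal D}\to\prod_i\operatorname{tr}A^{\ell_i}$. Two loops are disjoint, or equal, or have a branching union. Therefore $\mathbb E_0\xi_\ell^2=\mathbb E_0p_{\ell,2}+o(1)$, and (b) follows from the proof of (a). ∎

### B.4 Propagation of noise

**Lemma B.3.** *Let $W=U-\Pi$. Let $e$ be a deterministic vector with bounded empirical fourth moment, and put $y_k=(WX)^{k-1}We$. For fixed $k,l\ge1$ and deterministic $u,B$ of bounded norm, under $\mathbb E_1$,*
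$$\langle u,y_k\rangle=o_{\mathbb P}(1),\qquad\langle y_k,By_l\rangle=\delta_{kl}\sum_a\big(\Gamma^{k-1}\operatorname{var}(e)\big)_a\operatorname{tr}_aB+o_{\mathbb P}(1).$$
*The same holds with $W^\top,X^\top$ in place of $W,X$, and with $\operatorname{Diag}(\pi)^{-1}\Gamma^\top\operatorname{Diag}(\pi)$ in place of $\Gamma$.*

*Proof.* Truncating $e$ at height $L$ changes it by $O(1/L)$ in norm, and all the operators are bounded. We may thus assume that $e$ has bounded entries. By lemma A.3 it is enough to prove convergence in mean square under $\mathbb E_0$. There $U^\top$ has the law of $U$, so the transposed case needs no separate argument. The first assertion follows from the second with $B=uu^*/n$, for which $\operatorname{tr}_aB=O(1/n)$.

Put $X^\circ=(I-\Pi)X$ and $e^\circ=(I-\Pi)e$, so that $y_k=(UX^\circ)^{k-1}Ue^\circ$. Since $\|X-X^\circ\|_F=O(1)$, we have $[X^\circ\circ X^\circ]\to\Gamma$.

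Expand $J=n\langle y_k,By_l\rangle$ as in section B.2, numbering the copies of $U$ in the two words $1,\dots,k$ and $1',\dots,l'$. An edge $B$ joins $i_1$ and $i_{1'}$. Within each word, an edge $X^\circ$ joins $j_p$ to $i_{p+1}$, and the last $j$-index carries $e^\circ$ as a diagonal matrix. A singleton block of $\vartheta''$ makes the term vanish, because $e^\circ$ and the columns of $X^\circ$ sum to zero on each label.

A one-vertex component meets no edge $X^\circ$. In a nonzero term it must therefore be the $i$-vertex $\{1,1'\}$ or the $j$-vertex $\{k,l'\}$. By (B.3), a term is $O(\sqrt n)$ unless $c_1=2$ and $c_3=\Delta=0$. In that case $\{1,1'\}$ is a block of $\vartheta$.

Suppose inductively that $\{p,p'\}$ is a block. Since $c_3=0$, those of its two successors that exist lie in a single block. No member of this block is a first copy, so each has a predecessor. That predecessor lies in $\{p,p'\}$, again because $c_3=0$. The next block thus consists of exactly these successors, and it cannot be a singleton. We conclude that $k=l$ and that $\vartheta$ pairs each $p$ with $p'$.

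The graph of this pairing factorises into its components. Summing over labels gives
$$\frac{\mathbb E_0J}{n}=\delta_{kl}\sum_{a_1,\dots,a_k}(\operatorname{tr}_{a_1}B)\,\Gamma_{a_1a_2}\cdots\Gamma_{a_{k-1}a_k}\operatorname{var}(e)_{a_k}+o(1).$$

The expansion of $|J|^2$ has four words. A nonzero term has at most two isolated $i$-vertices and two isolated $j$-vertices. It is $O(n^{3/2})$ unless $c_1=4$ and $c_3=\Delta=0$. The two pairs of first copies are then separate blocks, and the same induction forces the pairing above within each factor. Hence $\mathbb E_0|J|^2=|\mathbb E_0J|^2+o(n^2)$. ∎

## C PROOFS OF THE MAIN THEOREMS

### C.1 Proof of theorem 3.1

Fix $\rho<r_0<r_1<r$. By lemma B.2(b), there is a sequence $L_n\to\infty$ such that $\mathbb E_1\xi_\ell^2\le Cr_0^{2\ell}$ for all $\ell\le L_n$. Define the entire function
$$\Psi(z)=\det(I-zA)\,\exp\Big(-\sum_{\ell\le L_n}\xi_\ell z^\ell\Big)\prod_c\big(1-\omega_cz^{\ell(c)}\big)e^{\omega_cz^{\ell(c)}},$$
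where $\ell(c)$ is the length of $c$. Its zeros are exactly the reciprocals of the nonzero points of $\Sigma$.

We have $|(1-x)e^x|\le e^{|x|^2/2}$ for complex $x$. Lemma B.2 thus shows that $\sup_{|z|\le1/r_1}|\Psi|=O_{\mathbb P}(1)$. Lemma B.1 gives the same bound for $F$, and both functions equal one at the origin.

The coefficient of $z^k$ in $\log F$ is $-k^{-1}\operatorname{tr}M^k$. For $k\le L_n$, its coefficient in $\log\Psi$ is $-k^{-1}\sum_{\ell j=k}\ell p_{\ell,j}$. By lemma B.2(c) and tightness, every Taylor coefficient of $F-\Psi$ tends to zero in probability.

Hence there is a sequence $\delta_n\to0$ with the following property. Outside an event of arbitrarily small probability, $F$ and $\Psi$ are bounded by a constant on $|z|\le1/r_1$, and their first $1/\delta_n$ coefficients agree to within $\delta_n$.

Take any sequence of such outcomes. By Montel's theorem, every subsequence has a further one along which $F$ and $\Psi$ converge locally uniformly to the same function, equal to one at the origin. Choose a circle of radius between $1/r$ and $1/r_1$ that avoids its zeros. Inside this circle, Hurwitz's theorem matches the zeros of $F$ with those of $\Psi$ at distance $o(1)$. These zeros stay away from the origin, so taking reciprocals proves (i).

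Jensen's formula bounds the number of zeros in $|z|\le1/r$. By lemma B.2(a), the probability that some loop of length greater than $L$ has roots of modulus at least $r$ is at most $C\sum_{\ell>L}(r_0/r)^{2\ell}$. This proves (ii).

Every loop contains a factor $M_{ts}=w_s(x_{t+1})$ with $s\ne t+1$. Under the hypothesis of (iii), the weights of loops of bounded length therefore tend to zero uniformly. Together with (ii), this proves (iii). ∎

### C.2 Proof of theorem 3.2

Write $M=\Pi X+N$ with $N=WX$. Lemma B.3, applied with $e=X\mathbf 1_c$ and $u=X^\top\mathbf 1_a$, gives
$$\|\Pi XN^k\Pi\|=o_{\mathbb P}(1)\qquad(k\ge1).\tag{C.1}$$
Apply it also with $e=Xb$ and $B=I$, and in transposed form with $e=X^\top\mathbf 1_a$. For every $r_0>\rho$, we obtain a constant $C$ independent of $k$ such that
$$\|N^kb\|+\|\Pi XN^k\|\le Cr_0^k+o_{\mathbb P}(1).\tag{C.2}$$

**Part (i).** Since $[X]\to A$, we have $Mb-\mu b=Nb+o(1)$. Applying $M$ repeatedly and using (C.1) gives
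$$M^kb-\mu M^{k-1}b=N^kb+o_{\mathbb P}(1).\tag{C.3}$$
Thus $\mu^{-k}M^kb=b_k(1/\mu)+o_{\mathbb P}(1)$, where $b_k(z)=\sum_{j=0}^kz^jN^jb$. Lemma B.3 with $e=Xb$ now gives (3).

**Part (ii).** On the stated event, $\Psi$ has exactly one zero in a fixed neighbourhood of $1/\mu$, namely a simple zero at $1/\mu$. The same holds for every limit in section C.1. Hence $F$ has a simple zero $z_n\to1/\mu$, and $1/F'(z_n)=O_{\mathbb P}(1)$ on this event. Set
$$y=-\mu\,Y(z_n)/F'(z_n).$$
Since $(I-zM)Y(z)=F(z)b$, we have $My=y/z_n$.

Fix $\rho<r_0<r<|\mu|$ and consider
$$D_L(z)=(1-\mu z)Y(z)-F(z)\,b_L(z).$$
As power series, $Y(z)=F(z)\sum_kz^kM^kb$. So, by (C.3), the coefficients of $D_L$ up to order $L$ are $o_{\mathbb P}(1)$.

Use lemma B.1 with a radius below $r_0$, together with (C.2). Outside an event of arbitrarily small probability, the coefficient of $D_L$ of order $k$ has norm at most $C(k+1)r_0^k$ for all $k$, with $C$ independent of $L$. Hence $\sup_{|z|\le1/r}\|D_L\|\to0$ in probability, as $n\to\infty$ and then $L\to\infty$. By Cauchy's estimate, the same holds for
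$$D_L'(z_n)=-\mu Y(z_n)+(1-\mu z_n)Y'(z_n)-F'(z_n)\,b_L(z_n).$$
The middle term is $o_{\mathbb P}(1)$. Dividing by $F'(z_n)$ gives $\|y-b_L(1/\mu)\|\to0$ in the same double limit.

Since $\Pi b_L=b$, the vector $y$ is nonzero. Letting $L\to\infty$ in part (i) gives (3) with
$$\sigma=\sum_{j\ge1}|\mu|^{-2j}\Gamma^{j-1}\kappa=(|\mu|^2-\Gamma)^{-1}\kappa.$$

**Part (iii).** If $My=zy$, then $\Pi Xy=z\Pi y$ and $y=\Pi y+Ny/z$. Iterate the second identity $L$ times and insert it into the first:
$$z\Pi y-\Pi X\Pi y=\sum_{k=1}^{L-1}z^{-k}\,\Pi XN^k\Pi y+z^{-L}\,\Pi XN^Ly.$$
For $\rho<r_0<r$, equations (C.1) and (C.2) bound the right side by $C(r_0/r)^L+o_{\mathbb P}(1)$, uniformly over the eigenpairs. The left side is constant on labels, with values $(z-[X])\operatorname{mean}(y)$. Let $n\to\infty$ and then $L\to\infty$. ∎

## D PROOFS OF THE COROLLARIES

### D.1 Least squares

From $\sum_sH_{ts}^2=H_{tt}$ we get $\Gamma\mathbf 1=\Xi\mathbf 1=\lambda\mathbf 1$. Since $\Gamma$ is nonnegative, $\rho^2=\lambda$. Also $\operatorname{tr}H=d$, so $d/n\to\lambda$. If $H$ fixes the indicators of the hidden states, then $G=I$. Theorem 3.1 gives the last assertion of corollary 4.1. ∎

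### D.2 The hidden grammar

Here $H$ is an orthogonal projection and the extra row has Euclidean norm at most one. The row and column sums of the nonnegative matrix $M$ are at most two. The norm and fourth-moment conditions therefore hold.

Given the hidden path, tokens are independent and uniform within their groups. For a fixed token, count its occurrences with $(h_s,h_{s+1})=(a,c)$, where $a$ has the token's sign. These counts converge, with all moments, to independent Poisson variables of means $2\alpha\pi_aT_{ac}$. The counts of two different tokens are asymptotically independent. By Chebyshev's inequality, vocabulary averages of polynomially bounded functions of these counts converge in probability.

In particular, a typical position shares its token with $\operatorname{Pois}(\alpha)$ other positions, whose states follow $\pi$ conditioned on the sign. Since $\mathbb E[1/(1+\operatorname{Pois}(\alpha))]=\lambda$, assumption 2.1 holds with
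$$\Xi\mathbf 1=\lambda\mathbf 1,\qquad G=\lambda I+(1-\lambda)R,\qquad R_{ac}=\pi_c\big(1+u(a)u(c)\big).$$
Thus $\rho^2=\lambda$. For $|\mu|>\lambda$,
$$\det(\mu-A)=\det(\mu-\lambda T)\,\det\Big(I-(1-\lambda)R\sum_{t\ge1}\lambda^{t-1}\mu^{-t}T^t\Big),$$
and the first factor is nonzero.

The matrix $R$ is the orthogonal projection of $L^2(\pi)$ onto the span of $\mathbf 1$ and $u$. The compression of $T^t$ to this span is $\operatorname{Diag}(1,c(t))$. The second factor therefore vanishes exactly when $\mu=1$ or (4) holds.

Finally, consider $k$ consecutive training bigrams. The probability that one of them occurs elsewhere in the text is $O(1/V)$. Otherwise, the model recites them with probability $\prod_{i<k}1/m(x_{t+i})$. The variables $m(x_{t+i})-1$ converge to independent $\operatorname{Pois}(\alpha)$ variables, so $S_{\rm mem}(k)\to\lambda^k$. ∎

### D.3 The spiked chain

Now $R=I$ and $A=T$. Take $\mu=-\beta$ and $b_t=u(h_{t+1})$. In the Poisson limit, a token $x$ with $m\ge1$ occurrences is followed by $m$ independent signs of mean $-\beta u_x$. Their average has variance $(1-\beta^2)/m$. Averaging over positions gives $\kappa=\lambda(1-\beta^2)\mathbf 1$. Since $\Gamma\mathbf 1=\lambda\mathbf 1$, the two entries of $\sigma$ in (3) have a common value $s$.

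Let $y$ satisfy (3), and put $f(x)=\sum_tw_t(x)y_t$. Apply (3) to the admissible vectors with entries $u_{x_t}/m(x_t)$ and $1/m(x_t)$, and to the matrix
$$B_{tt'}=\mathbb 1\{x_t=x_{t'}\}/m(x_t)^2.$$
This matrix satisfies $\|B\|\le1$ and $V^{-1}\operatorname{tr}B\to(1-e^{-\alpha})\eta$. We obtain, in probability,
$$\frac1V\sum_xu_xf(x)\to-\beta(1-e^{-\alpha}),\qquad\frac1V\sum_xf(x)\to0,$$
$$\frac1V\sum_x|f(x)|^2\to(1-e^{-\alpha})\big(\beta^2+\eta(1-\beta^2+s)\big).$$
Consequently,
$$\cos^2(f,u)\to\frac{(1-e^{-\alpha})\beta^2}{\beta^2+\eta(1-\beta^2+s)}.\tag{D.1}$$

**Part (ii).** The forecast $\hat P^ku$ is proportional to $f$ for $y=\mu^{-(k-1)}M^{k-1}b$. By theorem 3.2(i),
$$s=(1-\beta^2)\sum_{j=1}^{k-1}(\lambda/\beta^2)^j.$$
As $k\to\infty$, this diverges if $\beta^2\le\lambda$. Otherwise it tends to $\lambda(1-\beta^2)/(\beta^2-\lambda)$, and (D.1) becomes $Q$.

**Part (i).** Every nonzero loop weight is the reciprocal of an integer. Fix $r\in(\rho,\beta)$. Loops of length at most $L$ can produce only finitely many roots of modulus at least $r$, and by hypothesis none has modulus $\beta$. By theorem 3.1(ii), the event in theorem 3.2(ii) therefore has limiting probability arbitrarily close to one when $\delta$ is small. That theorem and (D.1) give (5).

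For two independent texts, normalise the eigenvectors to unit Euclidean length and nonnegative overlap with $u$. Their components along $\mathbf 1$ vanish in the limit. Their components orthogonal to $\mathbf 1$ and $u$ are independent, and invariant in law under permutations within each group. The inner product of these components thus has mean square $O(1/V)$. What remains is the product of the components along $u$, which tends to $Q$.

**Part (iii).** Count the tokens that occur exactly twice among the inputs, at consecutive positions. The mean of this count tends to $\alpha(1-\beta)e^{-\alpha}>0$. Its second moment is bounded: given the hidden path, two specified consecutive pairs are both repeats with probability at most $4/V^2$. Such a token therefore exists with probability bounded away from zero.

It gives a loop of length one and weight $\frac12$. For $\alpha\ge4$ we have $\rho<\frac12$, and theorem 3.1 supplies the eigenvalue. ∎
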